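# TSENG-TYPE ALGORITHMS AND UNATTAINABLE OUTPUTS: SHARP BOUNDS FOR DETERMINISTIC METHODS FOR SPLIT VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** To solve $0\in(A+B)Tx$ with $B$ monotone and $L$-Lipschitz, Tseng-type algorithms evaluate $B$ at points outside the range of $T$. We determine how often, and how far, a deterministic method must leave this range. Let $\|T\|\le1$, let a solution lie within distance $R$ of the initial point, and let the target residual be $\varepsilon\le LR/64$. In infinite-dimensional Hilbert spaces, $\Omega(L^2R^2/\varepsilon^2)$ evaluations outside the range are necessary in the worst case, whatever finite budget is allowed inside it. If all evaluations stay within distance $\delta$ of the range, then $\Omega(LR^2/(\delta\varepsilon))$ evaluations are necessary in total. One Tseng-type algorithm matches both bounds simultaneously, and with a steepest descent step it converges strongly to the solution of a strongly monotone variational inequality over the solution set. In total dimension $n<\infty$, $O(n\log(nLR/\varepsilon))$ evaluations inside the range suffice.

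**Keywords.** Cocoercivity; Oracle complexity; Split variational inclusion; Tseng algorithm.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 68Q25.

## 1. Introduction

Consider real Hilbert spaces $\mathscr H,\mathscr H_1,\dots,\mathscr H_K$, bounded linear operators $T_k:\mathscr H\to\mathscr H_k$, maximal monotone operators $A_k$ on $\mathscr H_k$, and monotone $L$-Lipschitz operators $B_k:\mathscr H_k\to\mathscr H_k$. Given a strongly monotone and Lipschitz operator $\mathscr F$ on $\mathscr H$, Taiwo, Reich and Agarwal [1] studied the following problem:

$$\text{Find } x^\dagger\in\mathscr S:=\bigcap_{k=1}^K T_k^{-1}(A_k+B_k)^{-1}(0) \tag{1.1}$$

such that

$$\langle\mathscr Fx^\dagger,x-x^\dagger\rangle\ge0\quad\forall x\in\mathscr S. \tag{1.2}$$

Put $\mathscr Y:=\prod_k\mathscr H_k$, $Tx:=(T_kx)_k$, $A:=\prod_kA_k$ and $B:=\prod_kB_k$. Then (1.1) reads $0\in(A+B)Tx$. After rescaling the norm of $\mathscr H$, we may assume that $\|T\|\le1$.

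Reich, Tuyen and Ha [2] solved (1.1)–(1.2) for cocoercive $B_k$ by forward-backward steps, which evaluate $B_k$ only at outputs $T_kx$. Cocoercivity was removed in [1] by means of Tseng's correction [3], which requires a second evaluation of $B_k$, at a point

$$y^k=J_{\lambda A_k}(T_kx-\lambda B_kT_kx). \tag{1.3}$$

In general, no input produces the output (1.3). The methods of [4, 5] also evaluate their operators at points of this kind. The difference matters when $Bv$ is the measured response of a system that can only be driven through its input. We call an evaluation of $B$ at $v$ *attainable* if $v\in\operatorname{ran}T$, and a *probe* otherwise. Its *depth* is $\operatorname{dist}(v,\operatorname{ran}T)$. We ask:

> Without cocoercivity, how many probes are needed, and how deep must they be?

We have not found this question in the literature. The closest work concerns linear algebra without the adjoint [6, 7, 8]. To see the link, take $A=0$, $Tx=(x,0)$ and $B(x,s)=(-N^*s,Nx-g)$ with $N$ linear. An attainable evaluation gives a product with $N$, and a probe gives a product with $N^*$. Hence the lower bounds of [7, 8] already indicate that probes cannot be avoided in high dimension. In this example, however, depth is irrelevant, and accelerated least squares [9] reaches residual $\varepsilon$ with $O(1/\varepsilon)$ probes. When $T=I$ and $A=0$, even nonlinear problems require only $O(1/\varepsilon)$ evaluations [10, 11].

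The general split problem behaves differently. Let $\operatorname{dist}(x_0,\mathscr S)\le R$ and $\varepsilon\le LR/64$, and allow depth at most $\delta>0$. For deterministic methods with a finite evaluation budget in infinite dimensions, we prove that the optimal worst-case counts are

$$\Theta\Big(\frac{L^2R^2}{\varepsilon^2}\Big)\ \text{probes}\qquad\text{and}\qquad\Theta\Big(\frac{L^2R^2}{\varepsilon^2}+\frac{LR^2}{\delta\varepsilon}\Big)\ \text{evaluations in total}, \tag{1.4}$$

and that one algorithm achieves both. Thus attainable evaluations cannot replace probes, but they can compensate for a lack of depth. The threshold depth is $\varepsilon/L$.

Our lower bounds use the resisting oracle of Nemirovsky and Yudin [12]. The new ingredient is a monotone Lipschitz operator, built from one pass of bubble sort, which reveals one new direction per probe and none otherwise. Our algorithm is a hybrid proximal extragradient step [13] with the inner solver of Lee and Kim [11], followed by Yamada's steepest descent step [14]. Using cheap inner iterations to save expensive evaluations is the idea behind Lan's gradient sliding [15].

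Section 2 fixes the model and collects the tools. Section 3 contains the algorithm and the lower bounds. Section 4 treats finite-dimensional spaces, and Section 5 concludes.

## 2. Preliminaries

We write $J_A:=(I+A)^{-1}$ and refer to [16] for standard facts on monotone operators. When two points are compared, $\Delta$ denotes the difference between the two values of a quantity.

**Definition 2.1.**

(i) The *residual* of $x\in\mathscr H$ is
$$r(x):=L\,\|Tx-J_{A/L}(Tx-L^{-1}BTx)\|.$$
It vanishes exactly on $\mathscr S$, and it equals $\|BTx\|$ when $A=0$.

(ii) A *deterministic method* knows $A,T,\mathscr F,L,R$ and an initial point $x_0$ with $\operatorname{dist}(x_0,\mathscr S)\le R$. It evaluates $B$ at points chosen as functions of the previous answers, and returns a point $\bar x\in\mathscr H$. Its memory and its other computations are unrestricted.

(iii) The problem is in *reduced form* if $A=0$, $L=1$ and $\|T\|\le1$.

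Dividing $A$ and $B$ by $L$ preserves $\mathscr S$ and divides $r$ by $L$. The next lemma then removes $A$ by an augmented Lagrangian construction in the manner of Rockafellar [17].

**Lemma 2.1.** *Let $L=1$ and $\|T\|\le1$, and let $\mathscr F$ be $\gamma$-strongly monotone and Lipschitz. For $x\in\mathscr H$ and $v,w\in\mathscr Y$, put $q:=J_A(v+w)$, $a:=v+w-q$, and*
$$\hat T(x,w):=(Tx,w),\qquad \hat B(v,w):=(Bv+a,\ q-v),\qquad \hat{\mathscr F}(x,w):=(\mathscr Fx,\ \gamma(w+BTx)).$$

(i) *$\hat B$ is monotone and $3$-Lipschitz.*

(ii) *The zero set of $\hat B\hat T$ is $\hat{\mathscr S}=\{(x,-BTx):x\in\mathscr S\}$. Moreover, $r(x)\le\|\hat B\hat T(x,w)\|$ and $\operatorname{dist}((x_0,-BTx_0),\hat{\mathscr S})\le\sqrt2\operatorname{dist}(x_0,\mathscr S)$.*

(iii) *$\hat{\mathscr F}$ is Lipschitz and $\frac\gamma2$-strongly monotone. Its variational inequality over $\hat{\mathscr S}$ is solved by $(x^\dagger,-BTx^\dagger)$.*

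*Proof.* (i) Since $a\in Aq$ and $w=a+(q-v)$,
$$\langle\Delta\hat B,\Delta(v,w)\rangle=\langle\Delta Bv,\Delta v\rangle+\langle\Delta a,\Delta q\rangle+\|\Delta(q-v)\|^2\ge0.$$
Also $\|\Delta a\|^2+\|\Delta q\|^2\le\|\Delta(v+w)\|^2$. Hence $\hat B=(Bv,-v)+(a,q)$ is a sum of two $\sqrt2$-Lipschitz maps.

(ii) We have $\hat B(v,w)=0$ if and only if $w\in Av$ and $w=-Bv$. This gives $\hat{\mathscr S}$ and the distance estimate. Write $\hat B(v,w)=(b_1,b_2)$. Then $(q+a)-(v-Bv)=b_1+b_2$. Since $2J_A-I$ is nonexpansive,
$$q-J_A(v-Bv)=\tfrac12(b_1+b_2)+\xi,\qquad\|\xi\|\le\tfrac12\|b_1+b_2\|.$$
Therefore $\|v-J_A(v-Bv)\|\le\frac12\|b_1-b_2\|+\frac12\|b_1+b_2\|\le\|(b_1,b_2)\|$.

(iii) We have $\langle\Delta\hat{\mathscr F},\Delta(x,w)\rangle\ge\gamma(\|\Delta x\|^2+\|\Delta w\|^2-\|\Delta x\|\|\Delta w\|)$, and $\hat{\mathscr F}(x,w)=(\mathscr Fx,0)$ on $\hat{\mathscr S}$. □

The data $(\hat T,\hat B/3,\hat{\mathscr F})$ are in reduced form. An evaluation of $\hat B$ costs one evaluation of $B$ of the same type and depth. An evaluation of $\hat{\mathscr F}$ costs one attainable evaluation.

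The next estimate comes from [11, Section 7]. We recall the proof, which is valid in any Hilbert space.

**Lemma 2.2.** [11] *Let $P$ be monotone and $\ell$-Lipschitz, and let*
$$\zeta_{j+1/2}=\zeta_j+\frac{\zeta_0-\zeta_j}{j+1}-\frac{j}{(j+1)\ell}P\zeta_j,\qquad \zeta_{j+1}=\zeta_j+\frac{\zeta_0-\zeta_j}{j+1}-\frac1\ell P\zeta_{j+1/2}. \tag{2.1}$$
*Then $j\|P\zeta_j\|\le2\ell\|\zeta_j-\zeta_0\|$ for all $j\ge0$.*

*Proof.* Let $\ell=1$, $g_j:=P\zeta_j$ and $V_j:=\frac{j^2}2\|g_j\|^2+j\langle g_j,\zeta_j-\zeta_0\rangle$. By (2.1),
$$(j+1)(\zeta_{j+1}-\zeta_j)=\zeta_0-\zeta_j-(j+1)g_{j+1/2},\qquad j(\zeta_{j+1}-\zeta_j)=\zeta_0-\zeta_{j+1}-(j+1)g_{j+1/2},$$
and $(j+1)(\zeta_{j+1}-\zeta_{j+1/2})=jg_j-(j+1)g_{j+1/2}$. Substitution gives
$$V_j-V_{j+1}=j(j+1)\langle g_{j+1}-g_j,\zeta_{j+1}-\zeta_j\rangle+\tfrac{(j+1)^2}2\big(\|\zeta_{j+1}-\zeta_{j+1/2}\|^2-\|g_{j+1}-g_{j+1/2}\|^2\big)\ge0.$$
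Thus $V_j\le V_0=0$, and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 2.3.** [18] *Let $\Psi_m\ge0$, $a_m\in(0,1)$, $\sum a_m=\infty$ and $\Psi_{m+1}\le(1-a_m)\Psi_m+a_mb_m$. Suppose that $\limsup_j b_{m_j}\le0$ whenever $\liminf_j(\Psi_{m_j+1}-\Psi_{m_j})\ge0$. Then $\Psi_m\to0$.*

**Lemma 2.4.** [19] *A closed half-space containing the centroid of a convex body in $\mathbb R^n$ contains at least the fraction $1/e$ of its volume.*

## 3. Main Results

We begin with the upper bounds. The algorithm is stated in reduced form. For general data, it is applied to the problem supplied by Lemma 2.1, starting from $(x_0,-BTx_0)$, after $A$ and $B$ have been divided by $L$.

**Assumption 3.1.**

(a) $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz, and $\|T\|\le1$.

(b) $\mathscr S\ne\emptyset$ and $\operatorname{dist}(x_0,\mathscr S)\le R$.

(c) $\mathscr F$ is $\gamma$-strongly monotone and $L_{\mathscr F}$-Lipschitz.

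**Algorithm 3.1.** Tseng-type method with shallow probes

**Initialization:** Choose $\sigma>0$, integers $p_m\ge4$ and numbers $\alpha_m\ge0$. Set $m:=0$.

**Step 1:** Define
$$P_mz:=z-x_m+\tfrac{p_m}4T^*BTz.$$
Perform $p_m+4$ steps of (2.1) with $P=P_m$, $\ell=1+p_m/4$ and $\zeta_0=x_m$. Call the result $z_m$.

**Step 2:** Let $h_m$ be the projection of $BTz_m$ onto the closed ball of radius $\sigma$ about $0$, and put
$$y_m:=Tz_m-h_m/p_m.$$

**Step 3:** Compute
$$v_m:=x_m-\tfrac{p_m}4T^*By_m.$$

**Step 4:** Compute $x_{m+1}:=v_m-\alpha_m\mathscr Fv_m$, increase $m$ by one, and return to Step 1.

**Remark 3.1.** Steps 1–3 use $2p_m+10$ evaluations. Only the one at $y_m$ can be a probe, and its depth is at most $\sigma/p_m$. For $K=1$ and $A=0$, the Tseng step of [1] has the form $x-\eta\lambda T^*B(Tx-\lambda BTx)$. Here $\lambda$ is small and $\eta\lambda$ is large. Step 1 makes this combination stable.

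**Proposition 3.1.** *In reduced form, for every $x\in\mathscr S$,*
$$\|v_m-z_m\|\le\tfrac12\|z_m-x_m\|+\tfrac14\|h_m\| \tag{3.1}$$
*and*
$$\|v_m-x\|^2\le\|x_m-x\|^2-\tfrac12\|z_m-x_m\|^2-\tfrac14\|h_m\|^2. \tag{3.2}$$

*Proof.* Since $p_m+4=4\ell$, Lemma 2.2 gives $\|P_mz_m\|\le\frac12\|z_m-x_m\|$. Now (3.1) follows from
$$v_m-z_m=-P_mz_m+\tfrac{p_m}4T^*(BTz_m-By_m).$$
Monotonicity and $BTx=0$ give $\langle By_m,y_m-Tx\rangle\ge0$. Hence
$$\langle x_m-v_m,z_m-x\rangle\ge\tfrac14\langle By_m,h_m\rangle\ge\tfrac14\Big(\langle BTz_m,h_m\rangle-\frac{\|h_m\|^2}{p_m}\Big)\ge\tfrac3{16}\|h_m\|^2.$$
By (3.1), $\|v_m-z_m\|^2\le\frac12\|z_m-x_m\|^2+\frac18\|h_m\|^2$. We obtain (3.2) by inserting the last two estimates in the identity
$$\|v_m-x\|^2=\|x_m-x\|^2-2\langle x_m-v_m,z_m-x\rangle+\|v_m-z_m\|^2-\|x_m-z_m\|^2.\qquad\square$$

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\alpha_m>0$, $\alpha_m\to0$ and $\sum\alpha_m=\infty$. For any integers $p_m\ge4$, the iterates of Algorithm 3.1 (their first components, if Lemma 2.1 is used) converge strongly to the solution $x^\dagger$ of (1.1)–(1.2). In particular, the depths of the probes may be required to tend to zero arbitrarily fast.*

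*Proof.* By Lemma 2.1, we may assume reduced form. The set $\mathscr S$ is closed and convex, so $x^\dagger$ exists and is unique. Put $a_m:=\gamma\alpha_m/2$. For large $m$, we have $a_m<1$ and $1-2\gamma\alpha_m+L_{\mathscr F}^2\alpha_m^2\le(1-a_m)^2$. Thus $I-\alpha_m\mathscr F$ is $(1-a_m)$-Lipschitz. By (3.2),
$$\|x_{m+1}-x^\dagger\|\le(1-a_m)\|x_m-x^\dagger\|+\alpha_m\|\mathscr Fx^\dagger\|,$$
so $\{x_m\}$ and $\{v_m\}$ are bounded. Define
$$\Psi_m:=\|x_m-x^\dagger\|^2,\qquad D_m:=\tfrac12\|z_m-x_m\|^2+\tfrac14\|h_m\|^2,\qquad b_m:=\tfrac4\gamma\langle\mathscr Fx^\dagger,x^\dagger-x_{m+1}\rangle.$$
The inequality $\|u+u'\|^2\le\|u\|^2+2\langle u',u+u'\rangle$ and (3.2) yield
$$\Psi_{m+1}\le(1-a_m)(\Psi_m-D_m)+a_mb_m.$$

Suppose that $\liminf_j(\Psi_{m_j+1}-\Psi_{m_j})\ge0$. Then $D_{m_j}\to0$. Hence $BTz_{m_j}\to0$ and, by (3.1), $x_{m_j+1}-z_{m_j}\to0$. Since $B$ is maximal monotone, every weak cluster point of $\{z_{m_j}\}$ lies in $\mathscr S$. By (1.2), $\limsup_jb_{m_j}\le0$, and Lemma 2.3 applies. □

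**Theorem 3.2.** *Let Assumption 3.1(a)–(b) hold, and let $0<\varepsilon\le LR$ and $\delta>0$. Run Algorithm 3.1 on the reduced problem with*
$$\alpha_m=0,\qquad\sigma=\frac{\varepsilon}{3L},\qquad p_m=p:=\max\{4,\lceil\sigma/\delta\rceil\},$$
*and stop once the residual of $z_m$ in the reduced problem is at most $\sigma$. This yields a point with $r\le\varepsilon$. The method makes at most $72L^2R^2/\varepsilon^2$ probes, all of depth at most $\delta$, and*
$$O\Big(\frac{L^2R^2}{\varepsilon^2}+\frac{LR^2}{\delta\varepsilon}\Big)$$
*evaluations in total.*

*Proof.* By Lemma 2.1(ii), the stopping test implies $r\le3L\sigma=\varepsilon$, and the initial distance in the reduced problem is at most $\sqrt2R$. Every completed iteration has $\|h_m\|=\sigma$. By (3.2), there are at most $8R^2/\sigma^2=72L^2R^2/\varepsilon^2$ such iterations. The remaining assertions follow from Remark 3.1, since $2p+10\le18+2\sigma/\delta$. □

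We now show that neither count can be improved. One output and one unattainable direction are enough. For the rest of this section, let
$$K=1,\qquad\mathscr Y=\mathscr H\times\mathbb R,\qquad Tx=(x,0),\qquad A=0,\qquad x_0=0. \tag{3.3}$$
An evaluation at $(x,s)$ is then a probe exactly when $s\ne0$, and its depth is $|s|$.

Fix $n\ge1$. Put $\kappa:=n^{-1/2}$, $\mathbf 1:=(1,\dots,1)\in\mathbb R^n$ and $E_j:=\{w\in\mathbb R^n:w_i=0\text{ for }i>j\}$. Our first proposition adds to a given operator a coordinate that must be large at the solution, but that stays invisible while an inequality holds.

**Proposition 3.2.** *Let $C=(d,g):\mathbb R^n\times\mathbb R\to\mathbb R^n\times\mathbb R$ be monotone and $3$-Lipschitz. Let $\rho>0$ and $b\in[0,1]$, and put*
$$f(w,s):=-\kappa\langle\mathbf 1,d(w,s)\rangle-bs.$$
*There is a monotone $16$-Lipschitz operator $G$ on $\mathbb R^n\times\mathbb R\times\mathbb R$ with the following properties.*

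(i) *If $C(w,0)=0$, then $G(w+\kappa\rho\mathbf 1,\rho,0)=0$.*

(ii) *If $f(w,s)\ge0$, then $G(w,0,s)=(d(w,s),\,0,\,g(w,s)-b\rho)$.*

*Proof.* The linear map $\Pi(\xi,t,s):=(\xi-\kappa t\mathbf 1,s)$ has norm $\sqrt2$. Hence
$$\Phi(\xi,t,s):=\Pi^*C\Pi(\xi,t,s)+b\,(0,-s,t-\rho)$$
is monotone and $7$-Lipschitz. Write $\Phi=(\Phi_1,\Phi_2,\Phi_3)$. The middle component $\Phi_2=f(\xi-\kappa t\mathbf 1,s)$ is continuous and nondecreasing in $t$. So for each $(\xi,\tau,s)$ there is a unique $t\ge0$ such that
$$\mu:=\Phi_2(\xi,t,s)+7(t-\tau)\ge0\qquad\text{and}\qquad t\mu=0.$$
With this $t$, define
$$G(\xi,\tau,s):=\Phi(\xi,t,s)-(0,\mu,0)=\big(\Phi_1(\xi,t,s),\ 7(\tau-t),\ \Phi_3(\xi,t,s)\big).$$
In case (i), $t=\rho$ and $\mu=0$. In case (ii), $t=0$ and $\mu=f(w,s)$. This proves both formulas.

For any two points we have $\Delta\mu\,\Delta t\le0$. Therefore
$$\langle\Delta G,\Delta(\xi,\tau,s)\rangle=\langle\Delta\Phi,\Delta(\xi,t,s)\rangle-\Delta\mu\,\Delta t+7(\Delta\tau-\Delta t)^2\ge0.$$

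It remains to estimate the Lipschitz constant. Put $\omega:=\|\Delta(\xi,s)\|$ and order the points so that $\Delta t\ge0$. If $\Delta t>0$, then $\Delta\mu\le0$ and $\Delta\Phi_2\ge-7\omega$. Hence $7(\Delta\tau-\Delta t)=\Delta\Phi_2-\Delta\mu\ge-7\omega$. Thus, whether or not $\Delta t=0$, both $|\Delta t|$ and $|\Delta\tau-\Delta t|$ are at most $|\Delta\tau|+\omega\le\sqrt2\,\|\Delta(\xi,\tau,s)\|$. Consequently,
$$\|\Delta G\|^2\le49\big(\omega^2+|\Delta t|^2+|\Delta\tau-\Delta t|^2\big)\le245\,\|\Delta(\xi,\tau,s)\|^2.\qquad\square$$

The second proposition is the resisting oracle argument [12], with some evaluations free of charge. A budget can be enforced by stopping the method, so we assume that budgets are respected whatever the answers are.

**Proposition 3.3.** *Let $\Lambda_0\subset\Lambda\subset\mathbb R$, and let $G$ be monotone and $16$-Lipschitz with a zero $(\xi^*,\tau^*,0)$ of norm at most $R$. Suppose that, for $0\le j<n$ and $w\in E_j$,*
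$$G(w,0,s)\in E_{j+1}\times\{0\}\times\mathbb R\quad(s\in\Lambda),\qquad G(w,0,s)\in E_j\times\{0\}\times\mathbb R\quad(s\in\Lambda_0).$$
*Consider a deterministic method which makes at most $Q$ evaluations, all with $s\in\Lambda$, and at most $n-1$ of them with $s\notin\Lambda_0$. If $\dim\mathscr H\ge Q+n+2$, then there is a monotone $L$-Lipschitz operator $B$ with $\operatorname{dist}(0,\mathscr S)\le R$ for which*
$$r(\bar x)\ge\frac L{16}\inf_{w\in E_{n-1}}\|G(w,0,0)\|.$$

*Proof.* We construct orthonormal vectors $u_1,\dots,u_{n+1}\in\mathscr H$, and set
$$W(w,\tau,s):=\Big(\sum_{i\le n}w_iu_i+\tau u_{n+1},\ s\Big),\qquad B:=\frac L{16}WGW^*.$$
Since $W$ is an isometry, $B$ is monotone and $L$-Lipschitz, and $\operatorname{dist}(0,\mathscr S)\le R$.

Suppose that $u_1,\dots,u_j$ have been chosen when the query $(x,s)$ arrives. Let $w\in E_j$ have the coordinates $\langle x,u_i\rangle$ for $i\le j$. If $s\notin\Lambda_0$, choose a unit vector $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to the $\mathscr H$-components of all queries so far, including $x$. In either case, answer $\frac L{16}WG(w,0,s)$. By hypothesis, this answer involves only vectors that have been chosen.

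When the method stops, at most $n-1$ vectors have been chosen. Choose the others orthogonal to the $\mathscr H$-components of all queries and to $\bar x$. The dimension assumption permits all these choices. Then $W^*(x,s)=(w,0,s)$ for every query, so all answers are values of $B$. Finally, $W^*T\bar x\in E_{n-1}\times\{0\}\times\{0\}$. □

**Theorem 3.3.** *In the setting (3.3), suppose that a deterministic method makes at most $Q$ evaluations, of which at most $M$ are probes, of any depth. If $\dim\mathscr H\ge Q+M+3$, then there is a monotone $L$-Lipschitz operator $B$ with $\operatorname{dist}(0,\mathscr S)\le R$ for which*
$$r(\bar x)\ge\frac{LR}{32\sqrt{M+1}}.$$

*Proof.* Let $n:=M+1$, $\rho:=R/\sqrt2$ and $b:=\kappa$. For $(w,s)\in\mathbb R^n\times\mathbb R$, define the running minima
$$c_0:=s,\qquad c_i:=\min\{c_{i-1},w_i\},$$
and put
$$d_i(w,s):=c_i-c_{i-1}+\min\{w_i,0\},\qquad g(w,s):=s-c_n.$$

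We first check that $C=(d,g)$ is admissible. Let $U_i$ replace the pair $(w_i,s)$ by $(\max\{w_i,s\},\min\{w_i,s\})$ and fix all other coordinates. Sorting a pair is nonexpansive, so $U:=U_n\circ\dots\circ U_1$ is nonexpansive. Moreover,
$$U(w,s)=\big((\max\{c_{i-1},w_i\})_i,\ c_n\big),\qquad (I-U)(w,s)=\big((c_i-c_{i-1})_i,\ s-c_n\big).$$
Thus $C$ is the sum of $I-U$ and the monotone nonexpansive map $(w,s)\mapsto((\min\{w_i,0\})_i,0)$. It is therefore monotone and $3$-Lipschitz.

Let $G$ be given by Proposition 3.2. Since $C(0,0)=0$, it has the zero $(\kappa\rho\mathbf 1,\rho,0)$, of norm $R$.

Now let $w\in E_j$ with $j<n$. Then $c_{j+1}=\dots=c_n\le0$, so $d(w,s)\in E_{j+1}$. If $s=0$, then already $c_j\le0$, so $d(w,0)\in E_j$. Telescoping gives
$$f(w,s)=-\kappa\Big(c_n+\sum_i\min\{w_i,0\}\Big)\ge0.$$
By Proposition 3.2(ii), the hypotheses of Proposition 3.3 hold with $\Lambda=\mathbb R$ and $\Lambda_0=\{0\}$.

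Finally, let $w\in E_{n-1}$ and $s=0$, and put $a:=-\min_iw_i\ge0$. Then $g=a$, and $d_i\le-a$ at a minimizing index $i$. Hence
$$\|G(w,0,0)\|^2\ge a^2+(a-\kappa\rho)^2\ge\frac{\kappa^2\rho^2}2=\frac{R^2}{4n},$$
and Proposition 3.3 gives the assertion. □

**Theorem 3.4.** *In the setting (3.3), suppose that a deterministic method makes at most $Q$ evaluations, all of depth at most $\delta\ge0$. If $\dim\mathscr H\ge2Q+3$, then there is a monotone $L$-Lipschitz operator $B$ with $\operatorname{dist}(0,\mathscr S)\le R$ for which*
$$r(\bar x)\ge\min\Big\{\frac{LR}{36},\ \frac{LR^2}{80\,(Q+1)\,\delta}\Big\},$$
*where $1/0:=\infty$.*

*Proof.* Let $n:=Q+1$, $\rho:=R/\sqrt5$ and $b:=\min\{1,\rho/(n\delta)\}$. With the convention $w_0:=\kappa\rho$, put
$$d_i(w,s):=w_i-w_{i-1},\qquad g:=0.$$
Since the shift is nonexpansive, $C=(d,g)$ is monotone and $2$-Lipschitz. It vanishes at $(\kappa\rho\mathbf 1,0)$. Hence the operator $G$ of Proposition 3.2 has the zero $(2\kappa\rho\mathbf 1,\rho,0)$, of norm $R$.

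If $w\in E_j$ with $j<n$ and $|s|\le\delta$, then $d(w,s)\in E_{j+1}$ and $f(w,s)=\rho/n-bs\ge0$. Thus $G(w,0,s)=(d(w,s),0,-b\rho)$. Proposition 3.3, with $\Lambda=[-\delta,\delta]$ and $\Lambda_0=\emptyset$, gives $r(\bar x)\ge Lb\rho/16$. Since $16\sqrt5<36$, the result follows. □

**Corollary 3.1.** *Let $\mathscr H$ be infinite-dimensional, $0<\varepsilon\le LR/64$ and $\delta>0$. Consider deterministic methods that have a finite bound on their total number of evaluations, use depth at most $\delta$, and guarantee $r(\bar x)\le\varepsilon$ under Assumption 3.1(a)–(b). Their optimal worst-case counts are given by (1.4), and Algorithm 3.1 attains both orders simultaneously.*

*Proof.* Theorem 3.3 gives $M+1\ge(LR/(32\varepsilon))^2\ge4$, so $Q\ge M\ge\frac34(LR/(32\varepsilon))^2$. Since $\varepsilon<LR/36$, Theorem 3.4 gives $Q+1\ge LR^2/(80\delta\varepsilon)$. Theorem 3.2 supplies the upper bounds. □

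**Remark 3.2.** The need for probes is due to the loss of cocoercivity. Let $L=1$ and let $B$ be $1$-cocoercive. Then $J_A(I-B)$ is $\frac23$-averaged, so $V:=I-J_A(I-B)$ is $\frac34$-cocoercive [16]. The step $x^+=x-\frac34T^*VTx$ therefore satisfies
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac9{16}r(x)^2\qquad\forall x^*\in\mathscr S.$$
Hence $O(R^2/\varepsilon^2)$ attainable evaluations suffice. This applies, in particular, to the convex bilevel problem of [1, Section 4], because Lipschitz gradients of convex functions are cocoercive.

## 4. The Finite-Dimensional Case

The lower bounds above need high dimension. In finite dimensions, probes can be avoided altogether, and Theorem 3.4 with $\delta=0$ identifies the cost up to a logarithm.

**Theorem 4.1.** *Let Assumption 3.1(a)–(b) hold, and let $n:=\dim\mathscr H+\dim\mathscr Y<\infty$ and $0<\varepsilon\le LR/2$. There is a deterministic method which finds $\bar x$ with $r(\bar x)\le\varepsilon$ using no probes and $O(n\log(nLR/\varepsilon))$ attainable evaluations. Conversely, in the setting (3.3) with $\varepsilon<LR/36$, every deterministic method without probes needs at least $\frac12\dim\mathscr H-1$ evaluations in the worst case.*

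*Proof.* The converse follows from Theorem 3.4. For the upper bound, Lemma 2.1, a translation and a rescaling allow us to assume reduced form, with $\mathscr H=\mathbb R^n$, $x_0=0$, $\varepsilon\le\frac12$ and a solution $x^*$ of norm at most $1$.

Put $B_0:=T^*BT$. For a sufficiently small absolute constant $c_*>0$, the numbers $\eta:=c_*(\varepsilon/n)^4\le1$ and $\bar l:=2n\log_2(17/\eta)$ satisfy
$$\sqrt\eta\,\Big(8+(2n+1)\big(1+9\sqrt{\bar l}\,\big)\Big)\le\frac\varepsilon2. \tag{4.1}$$
Let $\Omega_0$ be the closed ball of radius $2$ about $0$, and let $D$ be the closed ball of radius $\eta/6$ about $x^*$. Call $x\in\Omega_0$ *quiet* if $\|B_0x\|\le\eta$. In particular, $x^*$ is quiet.

*Step 1: a point that is not quiet gives a cut.* Let $\|B_0x\|>\eta$ and $u:=B_0(x-\frac12B_0x)$. Then $\|u-B_0x\|\le\frac12\|B_0x\|$, so $u\ne0$. By monotonicity,
$$\langle u,x-x^*\rangle\ge\tfrac12\langle u,B_0x\rangle\ge\tfrac14\|B_0x\|^2\ge\tfrac\eta6\|u\|.$$
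Hence the half-space $\{z:\langle u,z-x\rangle\le0\}$ contains $D$.

*Step 2: $BT$ is almost affine on quiet points.* We claim that if the points $q_i$ are quiet and $\sum\lambda_i=0$, then
$$\Big\|\sum\lambda_iBTq_i\Big\|\le\Big\|\sum\lambda_iq_i\Big\|+4\sqrt\eta\sum|\lambda_i|. \tag{4.2}$$
For convex weights $\mu_i$, put $\bar q:=\sum\mu_iq_i$ and $\bar b:=\sum\mu_iBTq_i$. For every $y\in\mathscr Y$,
$$0\le\sum\mu_i\langle By-BTq_i,y-Tq_i\rangle=\langle By-\bar b,y-T\bar q\rangle+\sum\mu_i\langle B_0q_i,q_i-\bar q\rangle.$$
The last sum is at most $4\eta$. Take $y=T\bar q-\frac12(BT\bar q-\bar b)$. By Lipschitz continuity, the first term on the right is at most $-\frac14\|BT\bar q-\bar b\|^2$. Therefore $\|BT\bar q-\bar b\|\le4\sqrt\eta$. Applying this to the normalized positive and negative parts of $\lambda$ gives (4.2).

*Step 3: an affine model.* Given a list $q_0,\dots,q_l$ of quiet points, put $a_i:=q_i-q_0$ and
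$$\Sigma:=\eta I+\sum_{i=1}^la_ia_i^{\top},\qquad\nu(z):=\langle z-q_0,\Sigma^{-1}(z-q_0)\rangle^{1/2},$$
$$\lambda_i(z):=\langle a_i,\Sigma^{-1}(z-q_0)\rangle,\qquad\beta(z):=BTq_0+\sum_{i=1}^l\lambda_i(z)(BTq_i-BTq_0).$$
With $u:=\Sigma^{-1}(z-q_0)$, we have
$$z-q_0-\sum\lambda_i(z)a_i=\eta u,\qquad\nu(z)^2=\eta\|u\|^2+\sum\lambda_i(z)^2.$$
By (4.2), every quiet point $z$ therefore satisfies
$$\|BTz-\beta(z)\|\le\sqrt\eta\,\big(8+(1+8\sqrt l\,)\,\nu(z)\big). \tag{4.3}$$
Since $\Sigma\succeq\eta I$ and $\|BTq_i-BTq_0\|\le4$, the affine map $\beta$ is $4\sqrt{l/\eta}$-Lipschitz.

Once $q_0$ is chosen, we append a point only if its $\nu$-value exceeds $1$. This more than doubles $\det\Sigma$. Comparing the determinant with the trace gives $2^{l/n}\le1+16l/(n\eta)$. If $l/n\ge4$, then $l/n\le2^{l/(2n)}$, and hence $2^{l/(2n)}\le17/\eta$. Thus $l\le\bar l$ in all cases.

*Step 4: the method.* Maintain a list of quiet points, initially empty, and a convex body $\Omega$ with $D\subset\Omega\subset\Omega_0$, initially $\Omega_0$. Let $c$ be the centroid of $\Omega$, and put $\Omega':=c+\frac1{n+1}(\Omega-c)$. Choose $x$ as follows.

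(a) If the list is empty, take $x=c$.

(b) If the list is nonempty and $\nu>1$ somewhere on $\Omega'$, take such a point as $x$.

(c) Otherwise take $x=c$. In this case $\nu\le2n+1$ on $\Omega$, by the triangle inequality.

Evaluate $BTx$, and stop if $\|BTx\|\le\varepsilon$. If $x$ is not quiet, intersect $\Omega$ with the half-space from Step 1. If $x$ is quiet in case (a) or (b), append it to the list.

If $x$ is quiet in case (c), apply (4.3) at $x$ and at $x^*$. Together with (4.1) and the Lipschitz bound for $\beta$, this gives
$$\|\beta(x)\|>\frac\varepsilon2\ge\|\beta(z)\|\qquad\forall z\in D.$$
The affine function $z\mapsto\langle\beta(x),\beta(z)-\beta(x)\rangle$ thus vanishes at $x$ and is negative on $D$. Intersect $\Omega$ with the half-space where it is nonpositive.

*Step 5: counting.* Every cut passes through a point $x=(z+nc)/(n+1)$ with $z\in\Omega$. The homothety with center $z$ and ratio $n/(n+1)$ maps $\Omega$ onto a subset of $\Omega$ with centroid $x$ and volume at least $\operatorname{vol}(\Omega)/e$. By Lemma 2.4, the cut removes at least the fraction $e^{-2}$ of the volume of $\Omega$. Since $D$ is never cut, there are at most $e^2n\log(12/\eta)$ cuts. At most $\bar l+1$ points are appended, and each round uses at most two evaluations, both attainable. The total is $O(n\log(n/\varepsilon))$. □

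## 5. Conclusions

The second evaluation in the Tseng-type methods of [1] cannot be moved into the range of $T$. In infinite dimensions, deterministic methods with a finite budget need order $L^2R^2/\varepsilon^2$ probes in the worst case, whereas the cocoercive problem needs none. The probes can be made arbitrarily shallow without increasing their number. Below depth $\varepsilon/L$, however, the optimal total cost grows in inverse proportion to the depth. In finite dimensions, a number of attainable evaluations that is nearly linear in the dimension replaces all probes.

Our lower bounds do not cover randomized methods. Unlike the methods of [1], Algorithm 3.1 uses bounds on $L$ and $\|T\|$. Theorem 4.1 bounds only the number of evaluations, and it leaves a logarithmic gap.
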